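# MAP Estimation With Bernoulli Randomness: A Corrected Convergence Theorem and Its Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Bui, Vu, Nguyen and Than state that their algorithm BOPE converges almost surely to a stationary point, at rate $\mathcal O(1/T)$, for every continuously differentiable objective. That theorem cannot be proved at full strength, because it is false. For a quartic polynomial on the disc, we show that BOPE converges only logarithmically. Two further examples show that the iterates need not converge and can have a non-stationary limit point. We then give a short, self-contained proof of a corrected theorem. Under the original hypotheses, some limit point is stationary. Under the smoothness inequality used in the original proof, every limit point is stationary. The rate $\mathcal O(1/T)$ holds at sharp local maxima.

**INDEX TERMS** Bernoulli randomness, counterexamples, Frank-Wolfe method, MAP estimation.

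## I. INTRODUCTION

Maximum a Posteriori (MAP) estimation seeks the most probable value of a hidden variable $x$ given data $D$. With $g_1(x)=\log P(D|x)$ and $g_2(x)=\log P(x)$, it is the problem

$$\max_{x\in\Omega}\,[f(x)=g_1(x)+g_2(x)]. \tag{1}$$

Bui et al. [1] proposed BOPE, a randomized Frank-Wolfe method, for non-convex instances of (1). Their main result [1, Theorem 1] assumes that $g_1,g_2$ are continuously differentiable on a compact domain. It concludes that, almost surely, the iterates converge to a local maximum or stationary point at rate $\mathcal O(1/T)$.

Our aim was a simpler proof of that result. Since the result is false, the theorem proved here is necessarily weaker than the published statement. This paper makes two contributions:

- We prove a corrected convergence theorem. The proof rests on one ascent inequality, and needs only calculus, a variance computation and the strong law of large numbers.
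- We show that the corrections are needed. The rate, the convergence of the iterates and the stationarity of all limit points each fail under the hypotheses of [1], for every Bernoulli parameter and on every run.

*Organization:* Section II reviews earlier work. Section III states the algorithm and our two theorems. Section IV treats the applications of [1], and Section V concludes. The proofs are in Appendices A and B.

## II. RELATED WORK

BOPE and its analysis derive from the OPE algorithm of Than and Doan [2]. The argument in [1, Appendix A] contains no derivation of a rate, and it has three further gaps.

1. It infers a quadratic bound on the linearization error from Lipschitz continuity of $g_1,g_2$. The function $-|x|^{3/2}$ violates that bound at $0$.
2. Between its equations (14) and (15), it infers $c_t\to0$ from $c_t\ge0$ and $\sum c_t/t<\infty$. The indicator of the perfect squares is a counterexample.
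3. It infers convergence of the iterates from a vanishing Frank-Wolfe gap.

For smooth non-convex problems, the smallest Frank-Wolfe gap is known to decay polynomially with adaptive steps [3], or with steps $t^{-\alpha}$ for $1/2\le\alpha<1$ [4]. BOPE uses the step $1/t$. A bound of order $1/\log T$ for a randomized block method with diminishing steps appears in [5].

The closest positive result we know is due to Wai et al. [6, Theorem 2]. They prove that all limit points of an inexact Frank-Wolfe method are stationary, by verifying a convergence criterion of Nurminskii. For the step $1/t$ they require Lipschitz gradients, finitely many stationary values, and gradient errors $\mathcal O(1/t)$. The errors of BOPE are in general of order $t^{-1/2}$. Our proof handles these errors, needs only one of the other two hypotheses, and uses no external criterion.

The ideas in our positive proof are classical. Combining approximate ascent with slow movement of the iterates is the method of Monderer and Shapley [7] and of Bertsekas and Tsitsiklis [8]. Condition (B) below is the one used by Benaïm, Hofbauer and Sorin [9] for differential inclusions, and our treatment of it is in the spirit of Nurminskii's criterion. The passage from limit points to convergence follows Ostrowski [10].

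On the negative side, Bolte, Combettes and Pauwels [11] showed that Frank-Wolfe iterates can zigzag without converging, even for convex problems. Our second example is an explicit non-convex version of their phenomenon. Our third uses a function of Whitney [12]. Ríos-Zertuche [13] constructs related pathologies for the subgradient method.

## III. CONVERGENCE OF BOPE

Throughout, $\Omega\subset\mathbb R^n$ is compact and convex, and $g_1,g_2$ are continuously differentiable on it. Convexity is implicit in [1], since it keeps the iterates in $\Omega$. A prime denotes the gradient.

**Algorithm 1** BOPE [1, Algorithm 2]

> Take $p\in(0,1)$ and $x_1\in\Omega$. Put $G_1=g_1/p$ and $G_2=g_2/(1-p)$.
>
> Let $f_1^l=G_1$ and $f_1^u=G_2$. For $h\ge2$, draw $f_h^l$ and $f_h^u$ independently, each equal to $G_1$ with probability $p$ and to $G_2$ otherwise.
>
> For $t=1,2,\dots$:
> 1. Put $L_t=\frac1t\sum_{h\le t}f_h^l$ and $U_t=\frac1t\sum_{h\le t}f_h^u$.
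> 2. Let $a_t^l$ maximize $\langle L_t'(x_t),\cdot\rangle$ and $a_t^u$ maximize $\langle U_t'(x_t),\cdot\rangle$ over $\Omega$.
> 3. Let $x_{t+1}$ be whichever of $x_t+(a_t^l-x_t)/t$ and $x_t+(a_t^u-x_t)/t$ has the larger value of $f$.

Ties may be broken arbitrarily. The *Frank-Wolfe gap*

$$\gamma(x)=\max_{a\in\Omega}\langle f'(x),a-x\rangle$$

is continuous and nonnegative on $\Omega$. Its zero set $S$ is the set of *stationary points*. A point $x^*$ is *sharp* if, for some $\mu>0$,

$$\langle f'(x^*),a-x^*\rangle\le-\mu\|a-x^*\|\quad\text{for all }a\in\Omega. \tag{2}$$

We consider two alternative regularity conditions.

**(A)** For some $L,\nu>0$ and all $x,y\in\Omega$,
$$\langle f'(x),y-x\rangle\le f(y)-f(x)+L\|y-x\|^{1+\nu}.$$

**(B)** The set $f(S)$ has empty interior.

Condition (A) holds whenever $f'$ is Lipschitz or Hölder continuous. With $\nu=1$ it is the inequality used in the proof in [1].

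***Theorem 1 (Convergence):*** *For every $p\in(0,1)$, the following hold with probability one. The implied constants may depend on the run.*

*(a) $\sum_{t\le T}\gamma(x_t)/t=o(\log T)$. In particular, some limit point of $\{x_t\}$ is stationary.*

*(b) Under (A) or (B), $f(x_t)$ converges and every limit point is stationary. Under (A), moreover, $\min_{t\le T}\gamma(x_t)=\mathcal O(1/\log T)$.*

*(c) If $S$ is finite or countable, then $x_t$ converges to a stationary point.*

*(d) If some limit point $x^*$ is sharp, then $\|x_T-x^*\|=\mathcal O(1/T)$.*

The proof is in Appendix A. The next theorem, proved in Appendix B, shows why the statement in [1] must be changed.

***Theorem 2 (Counterexamples):*** *In each case below, $g_1=g_2=f/2$, every linear subproblem has a unique solution, and the iterates depend neither on $p$ nor on the random draws.*

*(a) Let $\Omega$ be the closed unit disc, let $x_1=(\frac12,\frac12)$, and let*
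$$f(u,v)=\frac{u^2+v^2}{2}-\frac{v^4}{4}.$$
*Then $x_t\to x^*=(1,0)$. However, for every $T\ge1$, with $\lambda_T=1/(24(1+\log T))$,*
$$\|x_T-x^*\|\ge\lambda_T^{1/2},\qquad f(x^*)-f(x_T)\ge\frac{\lambda_T^2}{4},\qquad \gamma(x_T)\ge\frac{\lambda_T^3}{8}.$$

*(b) For some $C^2$ function on a rectangle and some $x_1$, the iterates do not converge.*

*(c) For some $C^1$ function on a box in $\mathbb R^4$ and some $x_1$, the iterates have a non-stationary limit point.*

The statement in [1] does not specify which error is $\mathcal O(1/T)$. Part (a) excludes every polynomial rate for the distance, the objective value and the gap. It does so for the last iterate, for the best iterate and in expectation. Table 1 compares the two theorems.

**TABLE 1.** Guarantees for BOPE.

| Conclusion | Under the hypotheses of [1] | Sufficient extra hypothesis |
|---|---|---|
| Some limit point is stationary | True | None |
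| Every limit point is stationary | False | (A) or (B) |
| The iterates converge | False, even for $C^2$ objectives | $S$ is countable |
| The rate is $\mathcal O(1/T)$ | False, even for polynomials | A sharp limit point |

## IV. CASE STUDY: TEXT ANALYSIS AND RECOMMENDER SYSTEMS

For text analysis, BOPE is applied in [1] to

$$f(\theta)=\sum_j d_j\log\sum_k\theta_k\beta_{kj}+(\alpha-1)\sum_k\log\theta_k,$$

where $d_j$ are word counts and $\beta_{kj}$ are topic probabilities. For recommender systems, a concave quadratic term is added. When $\alpha<1$, both objectives are singular on the boundary of the simplex. As in [2], we therefore take $\Omega=\{\theta:\sum_k\theta_k=1,\ \theta_k\ge\epsilon\}$ for a small $\epsilon>0$.

Provided each observed word has positive probability under some topic, both objectives are smooth on $\Omega$. Thus (A) holds, and almost surely every limit point of BOPE is stationary. The $k$th vertex of $\Omega$ is sharp when $\partial_kf>\partial_jf$ there for all $j\ne k$. A run that accumulates at such a vertex converges to it at rate $\mathcal O(1/T)$.

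Our counterexamples are not objectives of this form, and they do not bear on the experiments in [1].

## V. CONCLUSION

The published convergence theorem for BOPE is false, but a corrected version follows from one ascent inequality. Under (A), the smallest gap in $T$ steps is $\mathcal O(1/\log T)$, and it can be bounded below by a constant multiple of $(\log T)^{-3}$. We have not determined the best exponent.

## APPENDIX A
## PROOF OF THEOREM 1

Let $d$ be the diameter of $\Omega$, so that $\|x_{t+1}-x_t\|\le d/t$.

**The noise.** Since $f=pG_1+(1-p)G_2$, we have $U_t=f+\varepsilon_t(G_1-G_2)$, where $t(p+\varepsilon_t)$ is binomial with parameters $t-1$ and $p$. Thus
$$\mathbb E(t\varepsilon_t)^2=(t-1)p(1-p)+p^2\le t,$$
and so $\mathbb E\sum_t|\varepsilon_t|/t\le\sum_t t^{-3/2}<\infty$. Together with the strong law of large numbers, this gives, almost surely,
$$\varepsilon_t\to0\quad\text{and}\quad\sum_t|\varepsilon_t|/t<\infty.$$
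In particular $U_t'\to f'$ uniformly, and the strong law gives the same for $L_t'$. Fix such an outcome. The rest of the proof is deterministic.

**The ascent inequality.** Let $M=d\max_\Omega\|G_1'-G_2'\|$. Replacing $f'$ by $U_t'$ changes each $\langle f'(x_t),a-x_t\rangle$ by at most $M|\varepsilon_t|$. Hence
$$\langle f'(x_t),a_t^u-x_t\rangle\ge\gamma(x_t)-2M|\varepsilon_t|.$$
The linearization error
$$r_t=\max_{x,a\in\Omega}\Big[\langle f'(x),a-x\rangle-t\big(f(x+\tfrac{a-x}{t})-f(x)\big)\Big]\ge0$$
tends to $0$, by the mean value theorem and uniform continuity of $f'$. Under (A), $r_t\le Ld^{1+\nu}t^{-\nu}$. Put $\delta_t=2M|\varepsilon_t|+r_t$. Since BOPE keeps the better of its two candidates,

$$f(x_{t+1})-f(x_t)\ge\frac{\gamma(x_t)-\delta_t}{t}. \tag{3}$$

Here $\delta_t\to0$, and under (A) also $\sum_t\delta_t/t<\infty$.

**Part (a).** Summing (3) gives

$$\sum_{t\le T}\frac{\gamma(x_t)}t\le\max_\Omega f-\min_\Omega f+\sum_{t\le T}\frac{\delta_t}t=o(\log T). \tag{4}$$

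Thus $\liminf\gamma(x_t)=0$, and compactness gives a limit point in $S$.

**Part (b).** Under (A), the sums in (4) are bounded, which gives the rate. Also $f(x_t)+\sum_{s<t}\delta_s/s$ is bounded and, by (3), nondecreasing. So $f(x_t)$ converges.

Under (B), suppose that $f(x_t)$ does not converge. Choose $c\notin f(S)$ strictly between its lower and upper limits. Then $f(x_t)\ge c>f(x_{t+1})$ for infinitely many $t$, and for these $t$, (3) gives $\gamma(x_t)<\delta_t$. Since $x_{t+1}-x_t\to0$, a limit point of these $x_t$ has $f=c$ and $\gamma=0$. This contradicts the choice of $c$, so again $f(x_t)$ converges.

Now suppose that a limit point $z$ is not stationary. Choose $\eta,\theta>0$ such that $\gamma\ge2\eta$ within distance $2\theta d$ of $z$. There are arbitrarily large $t$ with $\|x_t-z\|\le\theta d$ and $\delta_s\le\eta$ for all $s\ge t$. For such $t$, put $m=\lfloor(1+\theta)t\rfloor$. For $t\le s\le m$ we have $\|x_s-x_t\|\le(s-t)d/t\le\theta d$, and hence $\gamma(x_s)\ge2\eta$. By (3),
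$$f(x_{m+1})-f(x_t)\ge\sum_{s=t}^m\frac{\eta}{s}\ge\eta\log(1+\theta).$$
This contradicts the convergence of $f(x_t)$.

**Part (c).** Condition (B) holds, so every limit point lies in the countable set $S$. Suppose that some coordinate of $x_t$ does not converge. Its increments tend to zero, so it accumulates at every value between its lower and upper limits. By compactness, $\{x_t\}$ then has uncountably many limit points, a contradiction.

**Part (d).** By (2), if $\|w-f'(x^*)\|<\mu$, then $x^*$ is the only maximizer of $\langle w,\cdot\rangle$ on $\Omega$. By uniform convergence and continuity, this applies to $w=L_t'(x)$ and $w=U_t'(x)$ for all large $t$ and all $x$ in a fixed ball around $x^*$. Take a large $t\ge2$ with $x_t$ in that ball. Then $x_{t+1}-x^*=(1-1/t)(x_t-x^*)$, so the next iterate is in the ball too. By induction,
$$x_T-x^*=\frac{t-1}{T-1}(x_t-x^*)\qquad(T\ge t).\qquad\blacksquare$$

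## APPENDIX B
## PROOF OF THEOREM 2

When $g_1=g_2=f/2$, both $L_t$ and $U_t$ are positive multiples of $f$. As long as the maximizers are unique, BOPE therefore reduces to

$$x_{t+1}=x_t+\frac{a_t-x_t}{t},\qquad a_t=\arg\max_{a\in\Omega}\langle f'(x_t),a\rangle. \tag{5}$$

### A. THE RATE CAN BE LOGARITHMIC

At $x=(u,v)$ the gradient is $(u,v-v^3)$, and its norm $N$ is at most $1$. If $u_t,v_t>0$, then $a_t=f'(x_t)/N$, so (5) gives
$$u_{t+1}\ge u_t,\qquad v_{t+1}\ge v_t(1-v_t^2/t).$$
By induction, $u_t\ge\frac12$ and $0<v_t\le\sqrt3/2$.

The convex function $(1-q)^{-2}$ agrees with $1+20q$ at $q=0$ and $q=\frac34$, so it is at most $1+20q$ between them. Taking $q=v_t^2/t$ gives $v_{t+1}^{-2}\le v_t^{-2}+20/t$. Therefore

$$v_T^{-2}\le4+20(1+\log T)\le1/\lambda_T. \tag{6}$$

Put $Q=\langle f'(x),x\rangle$. Then $\gamma(x)=N-Q$ and $N+Q\le2$. By Lagrange's identity,

$$2\gamma(x)\ge N^2-Q^2\ge N^2\|x\|^2-Q^2=u^2v^6. \tag{7}$$

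A stationary point with $u\ge\frac12$ thus has $v=0$, and then $\gamma=u-u^2$ forces $u=1$. Since (A) holds, Theorem 1(b) gives $x_t\to x^*=(1,0)$.

Finally, $\|x_T-x^*\|\ge v_T$ and $f(x^*)-f(x_T)\ge v_T^4/4$, while (7) gives $\gamma(x_T)\ge v_T^6/8$. The three bounds now follow from (6).

### B. THE ITERATES NEED NOT CONVERGE

Let $\Omega=[-1,1]\times[0,1]$, $x_1=(0,\frac34)$ and $f(u,v)=\varphi(v)+u\psi(v)$, where
$$\varphi(v)=v-\tfrac16(4v-3)^3,\qquad \psi(v)=\tfrac18v^3\cos(\pi\log_2|v|),\qquad\psi(0)=0.$$
The function $\psi$ is $C^2$. On $[0,1]$ it satisfies $|\psi'|\le(3+\pi/\log2)/8<1$, and its positive zeros are irrational. Since $\varphi'(v)=1-2(4v-3)^2$,

$$\varphi'(\tfrac34)=1,\qquad\varphi'(1/j)\le-1\quad(j=1,2,\dots). \tag{8}$$

Induction in (5) now gives $a_1=(b_1,1)$ and, for $t\ge2$,
$$v_t=\frac1{t-1},\qquad a_t=(b_t,0),$$
where $b_t=\operatorname{sign}\psi(v_t)\in\{-1,1\}$. It also gives $tu_{t+1}=b_1+\dots+b_t$.

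Put $n_k=\lceil2^{k-1/2}\rceil$ for $k\ge0$. Then $b_t=(-1)^k$ for $n_k<t\le n_{k+1}$, so
$$\frac{n_{k+1}u_{n_{k+1}+1}-n_ku_{n_k+1}}{n_{k+1}-n_k}=(-1)^k.$$
Since $n_{k+1}/n_k\to2$, convergence of $u_t$ would force the left side to converge. Hence $u_t$ does not converge.

### C. A LIMIT POINT NEED NOT BE STATIONARY

We use Whitney's theorem [12]: *there are a $C^1$ function $W:\mathbb R^2\to\mathbb R$ and an arc $\Gamma$ such that $W'=0$ on $\Gamma$ but $W$ is not constant on $\Gamma$.* After passing to a subarc and normalizing, we may assume that $\Gamma\subset(-1,1)^2$ has endpoints $P_0,P_1$ with $W(P_i)=i$.

For $y=(u,z)\in\mathbb R^2\times\mathbb R$, put $F(y)=W(u)\sin\pi z$. Let $\Lambda$ be the path that runs from $(P_1,\frac12)$ along $\Gamma\times\{\frac12\}$ to $(P_0,\frac12)$, then straight to $(P_0,-\frac12)$, then along $\Gamma\times\{-\frac12\}$ to $(P_1,-\frac12)$. Then $F'=0$ on $\Lambda$. We first construct a trajectory, and then an objective that generates it.

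**The trajectory.** In this step, distances are in the maximum norm. Let $y_1=0$ and $y_{t+1}=y_t+(b_t-y_t)/t$, with $b_t\in\{-1,1\}^3$ chosen in rounds $k=1,2,\dots$ as follows.

In round $k$, choose points $c_0=(P_1,\frac12),c_1,\dots,c_m=(P_1,-\frac12)$ on $\Lambda$, with consecutive points at most $1/k$ apart, and aim at each in turn. To aim at $c$, set $b_{t,i}=1$ if the $i$th coordinate of $y_t$ is less than that of $c$, and $b_{t,i}=-1$ otherwise. Take at least one step, and stop when within $2/k$ of $c$.

In round $k$ we have $t\ge k$, so steps have length at most $2/k$. Each coordinate therefore moves toward its target until it is within $2/k$, and then stays that close. It gets there in finite time, since otherwise $b_{t,i}$ would stay constant and the coordinate would converge to that constant, which lies beyond the target. So every round ends.

We claim that
$$\eta_t:=\max\Big\{0,\ \max_i\big(-b_{t,i}\,\partial_iF(y_t)\big)\Big\}\to0.$$
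While aiming at $c_j$ with $j\ge1$, the point $y_t$ is within $3/k$ of $\Lambda$, so $F'(y_t)=o(1)$.

While aiming at $c_0$ in a round $k\ge2$, it starts within $2/(k-1)$ of $(P_1,-\frac12)$. Hence $u_t=P_1+\mathcal O(1/k)$ and $|z_t|\le\frac12+\mathcal O(1/k)$, so
$$F'(y_t)=(0,0,\pi\cos\pi z_t)+o(1),\qquad\cos\pi z_t\ge-o(1).$$
Here $b_{t,3}=-1$ only when $z_t\ge\frac12$, and then $\cos\pi z_t=o(1)$. This proves the claim. For large $k$, the coordinate $z_t$ crosses $0$ during this stage, so $(P_1,0)$ is a limit point of $\{y_t\}$.

**The objective.** Let $\Omega=[-1,1]^3\times[0,1]$ and $x_t=(y_t,v_t)$, where $v_1=\frac34$ and $v_t=1/(t-1)$ for $t\ge2$. The closed Euclidean balls with centres $x_t$ and radii $\rho_t=1/(10t^2)$ are pairwise disjoint and miss the hyperplane $v=0$, as their last coordinates show.

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. Put $w_t=(\eta_t+1/t)b_t$, and define, for $x=(y,v)$,
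$$f(x)=F(y)+\varphi(v)+\sum_{t\ge1}\chi\Big(\frac{x-x_t}{\rho_t}\Big)\langle w_t,y-y_t\rangle.$$
The terms of the series have disjoint supports and $C^1$ norms $\mathcal O(\|w_t\|)\to0$. Thus the series converges in $C^1$, and
$$f'(x_t)=\big(F'(y_t)+w_t,\ \varphi'(v_t)\big).$$
By the choice of $w_t$, we have $b_{t,i}\,\partial_if(x_t)\ge1/t>0$ for $i=1,2,3$. By (8), the unique maximizer in (5) is therefore $(b_1,1)$ for $t=1$ and $(b_t,0)$ afterwards. So BOPE generates exactly the sequence $\{x_t\}$.

At the limit point $\bar x=(P_1,0,0)$, every term of the series has zero gradient, so $\partial_zf(\bar x)=\pi$. Taking $a=(P_1,1,0)$ gives $\gamma(\bar x)\ge\pi>0$. $\blacksquare$
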